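# The Critical Cluster Size for Reinforcement Learning with Serially Dependent Cluster Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline reinforcement learning from $n$ clusters of $M$ subjects who share an unobserved process. Existing theory for clustered data requires this process to be independent over time. We allow it to be arbitrary, and determine how large the clusters must be for regret of order $n^{-1/2}$ to be attainable. Let $H$ be the effective horizon and $\kappa$ the coverage of the behavior policy. With finitely many states, the critical cluster size is $\log H/\log\{1/(1-\kappa)\}$, up to an additive constant. With linear function approximation it is exponentially larger, of order $H/\kappa$. Below these sizes, we determine the exponent of the minimax regret up to a constant factor. The upper bounds come from exactly unbiased cluster-wise estimators, and the lower bounds hold for all algorithms.

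**Key Words:** Reinforcement learning, clustered data, partial observability, minimax regret.

## 1 Introduction

Subjects in sequential health studies often belong to clusters, such as hospitals, whose members share unmeasured conditions. Hu et al. (2025) modeled such data by a clustered Markov decision process (MDP). They proposed generalized fitted Q-iteration (GFQI) to recover the efficiency that fitted Q-iteration (FQI) loses to intra-cluster correlation. Their model requires the process shared by a cluster to be independent over time. Without this condition, as they point out, every trajectory is partially observable and the usual algorithms lose their justification.

The condition is restrictive. The evidence of clustering that motivates their work consists of institution-level random intercepts, which persist throughout the study. Workloads and training schedules persist too, and they may interact with treatment. Once such effects are allowed, the general-purpose method is importance sampling, whose variance can be exponential in the horizon.

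This paper shows that clustering can remove that difficulty. Two subjects who occupy the same state at the same time in the same cluster face the same hidden conditions, so either can continue the other's trajectory. The question is how many subjects a cluster needs for this to work over a long horizon. Our contributions are as follows.

1. **Methodologically**, we give value estimators that are exactly unbiased for every cluster size and every latent process. They never model or estimate that process.
2. **Theoretically**, we locate the critical cluster size. With finitely many states, about $\kappa^{-1}\log H$ subjects give regret $O(\sqrt{\log|\Pi|/n})$ over a policy class $\Pi$, with a constant free of the horizon. If the cluster size is a fixed fraction below critical, every algorithm needs $\exp(H^{\Omega(1)})$ clusters merely to reach a small constant regret.
3. **For function approximation**, we prove an exponential separation. Under the same coverage and mixing conditions, four linear features can force the critical size up to order $H/\kappa$. That order always suffices.

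## 2 Related works

### 2.1 Reinforcement learning with latent variables

Hu and Wager (2023) showed that off-policy evaluation from independent partially observed trajectories has a minimax rate slower than the parametric rate. Faster rates have been obtained by restricting the latent variables. Bian et al. (2025) assume additive or low-rank subject and time effects. Kausik et al. (2022) show that fitted Q-evaluation fails when a latent variable has memory, and give a consistent method when it is constant over time and takes finitely many separated values. Kwon et al. (2024) treat finitely many latent contexts without separation, in an online setting and at a cost exponential in their number. Xu et al. (2026) optimize a robust objective over finitely many data sources.

Our latent process may take infinitely many values and change the whole transition function at every step. To our knowledge, the cluster size needed in this setting has not been characterized before.

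### 2.2 Off-policy evaluation

Assembling artificial trajectories from logged transitions goes back to Fonteneau et al. (2013) and Mandel et al. (2016). Our finite-state estimator adds a weight of the Horvitz and Thompson (1952) type for the event that the assembly can continue. Our linear estimator is a variant of fitted Q-evaluation (Duan et al., 2020). For indicator features it reduces to the marginalized importance sampling estimator of Xie et al. (2019).

The closest guarantee is for the data-splitting estimator of Yin and Wang (2020), which averages plug-in estimates over groups of trajectories from one MDP. It asks for groups whose size is linear in the horizon and grows with the sample size. With groups of fixed size, empty cells leave a bias that averaging does not remove.

Our lower bounds use Le Cam's two-point method. They borrow from group synchronization (Abbe et al., 2018) the idea that a sum of hidden group elements is lost along a chain of noisy measurements.

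## 3 Clustered Markov Decision Processes with Serial Dependence

The data consist of $n$ independent clusters, each generated in two steps.

1. A latent process $U=(U_t)_{t\ge0}$ is drawn from an unknown and unrestricted law.
2. Given $U$, the trajectories $(S_t^{(m)},A_t^{(m)},R_t^{(m)})_{t\ge0}$, $1\le m\le M$, are independent copies of the Markov process
$$S_0\sim\rho(\cdot\mid U),\qquad A_t\sim b(\cdot\mid S_t),\qquad (R_t,S_{t+1})\sim\mathcal T_t(\cdot\mid A_t,S_t,U).$$

The action space $\mathcal A$ is finite with at least two elements, and rewards lie in $[0,1]$. The behavior policy $b$ is known, as in a micro-randomized trial. The kernels $\rho$ and $\mathcal T_t$ are unknown. The common-residual example of Hu et al. (2025) is the case in which the $U_t$ are i.i.d. and $\mathcal T_t$ is a fixed kernel that involves $U$ only through $U_t$.

A policy maps a subject's own past states and actions, and current state, to a distribution on $\mathcal A$. Memory can help, because the past is informative about $U$. The value of $\pi$ in a new cluster, and the effective horizon, are
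$$\mathcal V(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi(R_t),\qquad H=\frac1{\log(1/\gamma)}\approx\frac1{1-\gamma}.$$
Given a finite class $\Pi$, the regret of $\widehat\pi$ is $\max_{\pi\in\Pi}\mathcal V(\pi)-\mathcal V(\widehat\pi)$. We consider three settings.

- **Finite.** The state space $\mathcal S$ is finite, $\phi(a,s)$ is the indicator vector of the pair $(a,s)$, and $\Pi$ may contain any policies.
- **Finite Markov.** The same, with $\Pi$ consisting of maps $\mathcal S\to\mathcal A$.
- **Linear.** The state space is arbitrary, $\phi(a,s)\in\mathbb R^d$ is a known feature vector, and $\Pi$ consists of maps $\mathcal S\to\mathcal A$.

## 4 Cluster-wise Policy Learning

For each policy $\pi$, we compute from a single cluster an estimate $Y_t$ of $\mathbb E^\pi(R_t\mid U)$. Clusters are combined only afterwards. Pooling their transitions first, as FQI and GFQI do, discards the serial dependence.

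**Algorithm I (Relay, for finite states).** Start a virtual subject at $\widetilde S_0=S_0^{(1)}$ with weight $W_{-1}=1$. For $t=0,1,\dots$:

1. Draw $\widetilde A_t$ from $\pi$, applied to the virtual history.
2. Let $N_t$ be the number of subjects in state $\widetilde S_t$ at time $t$, and set $q_t=1-\{1-b(\widetilde A_t\mid\widetilde S_t)\}^{N_t}$.
3. If any of these subjects takes action $\widetilde A_t$, copy $(\widetilde R_t,\widetilde S_{t+1})$ from the one with the smallest index. Set $W_t=W_{t-1}/q_t$ and $Y_t=W_t\widetilde R_t$.
4. Otherwise stop, and set $W_r=Y_r=0$ for all $r\ge t$.

The virtual state is always occupied by a real subject, so $N_t\ge1$. For $M=1$ and deterministic $\pi$, this is per-decision importance sampling (Precup et al., 2000). For larger $M$, the factor $q_t$ is typically exponentially close to one.

**Algorithm II (Balancing, for linear features).** Start with $w_{-1}^{(m)}=1/M$. For $t=0,1,\dots$, compute
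$$\bar\phi_t=\sum_m w_{t-1}^{(m)}\phi\big(\pi(S_t^{(m)}),S_t^{(m)}\big),\qquad G_t=\sum_m\sum_a b(a\mid S_t^{(m)})\,\phi(a,S_t^{(m)})\phi^\top(a,S_t^{(m)}),$$
$$w_t^{(m)}=\phi^\top(A_t^{(m)},S_t^{(m)})\,G_t^{+}\bar\phi_t,\qquad Y_t=\sum_m w_t^{(m)}R_t^{(m)},$$
where $G_t^+$ is the Moore–Penrose inverse. Because $G_t$ averages over the randomization, its range always contains $\bar\phi_t$. No ridge penalty is needed.

**Algorithm III (Policy selection).** Fix a truncation time $T$ and a number of blocks $K\le n$. For each $\pi\in\Pi$, compute $(1-\gamma)\sum_{t<T}\gamma^tY_t$ in every cluster. Average these quantities within $K$ disjoint blocks of $\lfloor n/K\rfloor$ clusters, and take the median of the averages (see Lugosi and Mendelson, 2019). Return the policy $\widehat\pi$ with the largest median.

## 5 Statistical Properties

Assumptions 1–4 are stated in Appendix A.1. None of them restricts the temporal dependence of $U$.

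- Assumption 1 says that every action has probability at least $\mu$.
- Assumption 2 says that, given $U$, the data cover the features at level $\kappa$. With finite states, every state-action pair that can occur at time $t$ has probability at least $\kappa$.
- Assumption 3 says that, given $U$, the behavior chain forgets its starting state in time $\tau$. The policies in $\Pi$ need not mix.
- Assumption 4 is realizability and completeness given $U$. It is imposed throughout the linear setting, and only there.

For $\delta>0$, define
$$\alpha(\delta)=\min\Big\{\frac12,\ \frac1{H\delta}\Big\}.$$
Our upper and lower bounds on the regret both have the form $n^{-\alpha(\delta)}$. Table 1 summarizes them.

| Setting | $\delta$ | Critical cluster size |
|---|---|---|
| Finite | of order $(1-\kappa)^M$ | $\dfrac{\log H}{\log\{1/(1-\kappa)\}}+O(1)$ |
| Finite Markov | between orders $(1-2\kappa)^M$ and $(1-\kappa)^M$ | of order $\kappa^{-1}\log H$ |
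| Linear | of order $1/(\kappa M)$ | of order $\kappa^{-1}H$ |

*Table 1: Regret exponents and critical cluster sizes.*

### 5.1 Error analysis of the estimated value

**Theorem 1.** *Compute $Y_t$ by Algorithm I in the finite settings and by Algorithm II in the linear setting.*

1. ***Robustness.** Under Assumption 1, $\mathbb E(Y_t\mid U)=\mathbb E^\pi(R_t\mid U)$ for every $M\ge1$ and $t\ge0$.*
2. ***Variance.** Under Assumptions 1–3, $\mathbb E(Y_t^2\mid U)\le2\exp\{\overline\delta_M(t+1)\}$, where*
$$\overline\delta_M=C(1-\kappa)^M\quad\text{(finite settings)},\qquad \overline\delta_M=\frac{1+o(1)}{\kappa M}\quad\text{(linear setting, }M\ge2/\kappa).$$
*The constant $C$ depends only on $(\mu,\kappa,\tau)$. The term $o(1)$ depends only on these and $M$, and vanishes as $M\to\infty$.*

Thus a cluster is about as informative as one on-policy trajectory for the first $1/\overline\delta_M$ steps. With finite states, this range grows exponentially in $M$.

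### 5.2 Regret analysis

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\overline\delta_M$ be as in Theorem 1. Let $\zeta\in(0,1)$ and $K=\lceil8\log(|\Pi|/\zeta)\rceil\le n$. With probability at least $1-\zeta$, the regret of Algorithm III is at most*
$$\gamma^T+8\sqrt{\frac Kn}\,(1-\gamma)\sum_{t<T}\gamma^te^{\overline\delta_M(t+1)/2}.\tag{1}$$
*Take $T=\lceil\alpha(\overline\delta_M)H\log n\rceil$. Then (1) is $O(n^{-\alpha(\overline\delta_M)})$, with an extra factor $\log n$ when $H\overline\delta_M=2$. If $H\ge1$ and $H\overline\delta_M\le1$, it is at most $28\sqrt{K/n}$.*

The last bound does not depend on the horizon, the number of states, or the complexity of $U$.

### 5.3 The critical cluster size

Call the known objects $(\mathcal S,\mathcal A,b,\phi,\Pi)$ a *design*. Its minimax regret $\mathfrak R_n$ is the infimum of the numbers $r$ for which some algorithm has regret at most $r$, with probability at least $3/4$, in every model satisfying the assumptions. The algorithm may observe infinitely long trajectories and may return a policy outside $\Pi$.

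**Theorem 3.** *Let $\mu\le1/2$ and $\tau\ge1$. In each setting there is a design, with two equally likely actions and two policies, such that*
$$\mathfrak R_n\ge c\,n^{-\alpha(\underline\delta_M)}\quad\text{for all }n,$$
*where $c>0$ does not depend on $n$ and $\underline\delta_M$ is as follows.*

1. ***Finite states.** Let $\kappa\le1/8$. Put $p=\kappa$ in the finite setting and $p=2\kappa$ in the finite Markov setting, and let $k=\lceil\log_2(1/p)\rceil$. Then $\underline\delta_M=(1-p)^M/k$. The design has seven states, and its policies use at most one bit of memory. Moreover, for every integer $\ell\ge1$,*
$$n\le\tfrac19\{1-(1-p)^M\}^{-\ell}\quad\Longrightarrow\quad\mathfrak R_n\ge\tfrac12\gamma^{k\ell+1}.\tag{2}$$
2. ***Linear features.** Let $\kappa\le1/26$ and $416\kappa M\ge\lceil\log_2(4M)\rceil$. Then $\underline\delta_M=1/(5000\kappa M)$. The design has $d=4$.*

For each setting, let $M^*$ be the smallest cluster size at which $\mathfrak R_n\le O(n^{-1/2})$ for every design.

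**Corollary 1 (Critical cluster size).** *Fix $(\mu,\kappa,\tau)$ as in Theorem 3 and let $H\to\infty$. In the finite setting,*
$$M^*=\frac{\log H}{\log\{1/(1-\kappa)\}}+O(1).$$
*In the finite Markov setting,*
$$\frac{\log H}{\log\{1/(1-2\kappa)\}}-O(1)\le M^*\le\frac{\log H}{\log\{1/(1-\kappa)\}}+O(1).$$
*In the linear setting,*
$$10^{-4}\,\frac H\kappa\le M^*\le\Big(\frac12+o(1)\Big)\frac H\kappa.$$

*Proof.* The rate $n^{-1/2}$ is attained when $H\overline\delta_M<2$ and is unattainable when $H\underline\delta_M>2$. If it is unattainable for some $M$, it is unattainable for all smaller $M$, because an algorithm can discard subjects. Solving the two inequalities for $M$ gives the result. ∎

The transition is abrupt. Suppose $M\le(1-\eta)\log H/\log\{1/(1-p)\}$ for a fixed $\eta>0$. Taking $\ell=\lfloor(H-1)/k\rfloor$ in (2) shows that regret below $1/(2e)$ requires $\exp\{\Omega(H^\eta)\}$ clusters.

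The gap between the finite and linear settings has a simple source. A hidden discrete change is revealed exactly by one well-placed subject, so it is missed with probability exponentially small in $M$. A hidden continuous change is measured with variance of order $1/(\kappa M)$, and these errors accumulate over the horizon.

Two further consequences are verified in Appendix A.4. First, the finite-state lower bounds on the exponent hold even for latent processes with a fixed finite range of dependence. Second, any method whose large-sample limit is determined by the laws of the one-step cluster tuples $(\mathbf S_t,\mathbf A_t,\mathbf R_t,\mathbf S_{t+1})$ is inconsistent in our model for every $M$. FQI and GFQI are of this type.

We do not determine the leading constant of $M^*$ in the finite Markov and linear settings. Our guarantees are also statistical rather than computational, since Algorithm III enumerates $\Pi$.

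## 6 Numerical Illustration

The example behind (2) can be evaluated exactly. Take the finite setting with $\kappa=1/8$, $H=365$ and $\ell=121$, and let $P=\{1-(7/8)^M\}^{121}$. With probability $P$, a cluster reveals which of the two models in the proof is true. To achieve regret at most $0.18$ with probability $3/4$ in both models, more than $1/(9P)$ clusters are necessary, and $\lceil2/P\rceil$ suffice.

| $M$ | 5 | 10 | 15 | 20 | 40 |
|---|---|---|---|---|---|
| $1/P$ | $6\times10^{37}$ | $1\times10^{16}$ | $4\times10^{7}$ | $6\times10^{3}$ | $1.8$ |

*Table 2: Mean number of clusters until an informative one is observed.*

In this example, no realistic number of small clusters can replace a few moderately large ones.

## Appendix A: Proofs

### A.1 Assumptions

The following hold for almost every $U$ and every $t\ge0$.

**Assumption 1 (Randomization).** $b(a\mid s)\ge\mu>0$ for all $a$ and $s$.

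**Assumption 2 (Coverage).** Write $\phi_t=\phi(A_t,S_t)$ and $\Sigma_t=\mathbb E(\phi_t\phi_t^\top\mid U)$, which is assumed finite. Then $\kappa\,\phi_t\phi_t^\top\preceq\Sigma_t$ almost surely, where $\kappa\in(0,1]$.

**Assumption 3 (Mixing).** There is an integer $\tau\ge1$ such that, given $U$ and under $b$, the laws of $S_{t+\tau}$ started from any two states at time $t$ are within total variation distance $1/2$.

**Assumption 4 (Linearity).** For each $\pi\in\Pi$ there are a vector $\theta_t$ and a matrix $B_t$, both depending on $U$, such that
$$\mathbb E(R_t\mid A_t,S_t,U)=\theta_t^\top\phi_t,\qquad \mathbb E\{\phi(\pi(S_{t+1}),S_{t+1})\mid A_t,S_t,U\}=B_t\phi_t.$$

### A.2 Proof of Theorem 1

We condition on $U$ throughout. Let $\mathcal F_t$ be generated by the cluster's data before time $t$, its states at time $t$, and any virtual actions before time $t$. For $t<0$, let $\mathcal F_t$ be trivial.

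Put $h=\tau\lceil\log_2M\rceil$, and note that $\mu^{-h}$ grows only polynomially in $M$. Total variation contraction coefficients are submultiplicative, so Assumption 3 gives the following fact.

> **(Mix)** Given $\mathcal F_r$, the subjects evolve independently. If $r\le t-h$, the conditional law of each $S_t^{(m)}$ is within total variation distance $1/M$ of its marginal law.

**Finite states: robustness.** Suppose the relay is still running at time $t$. Given $\mathcal F_t$ and $\widetilde A_t$, it continues with probability exactly $q_t$. The subject to be copied is chosen without reference to the time-$t$ outcomes. Hence, on continuation, $(\widetilde R_t,\widetilde S_{t+1})$ has law $\mathcal T_t(\cdot\mid\widetilde A_t,\widetilde S_t,U)$. For bounded $f$,
$$\mathbb E\{W_tf(\widetilde R_t,\widetilde S_{t+1})\mid\mathcal F_t,\widetilde A_t\}=W_{t-1}\int f\,d\mathcal T_t(\cdot\mid\widetilde A_t,\widetilde S_t,U).$$
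By induction, the virtual history weighted by $W_t$ has the law of a trajectory under $\pi$. In particular, $\mathbb EY_t=\mathbb E^\pi R_t$.

**Finite states: variance.** Set $W_r=q_r=1$ for $r<0$, and set $q_r=1$ at all times after the relay has stopped. Then $q_r\ge\mu$ and $W_r\le W_{r-1}/q_r$ for all $r$. Let $v_t=\mathbb EW_t^2$. Since $v_t=\mathbb E(W_{t-1}^2/q_t)$,
$$0\le v_t-v_{t-1}\le\mu^{-1}\,\mathbb E\{W_{t-1}^2(1-q_t)\}.\tag{3}$$
The two factors in the last expectation are dependent. We separate them by moving back in time.

Let $\mathcal C_t$ be the set of pairs $(a,s)$ with positive probability at time $t$. Then $2\le|\mathcal C_t|\le1/\kappa$, so $\kappa\le1/2$. Almost surely,
$$1-q_t\le Z_t:=\sum_{(a,s)\in\mathcal C_t}\ \prod_{m=1}^M\big\{1-b(a\mid s)\,\mathbb I(S_t^{(m)}=s)\big\}.$$
Put $Z_r=0$ for $r<0$. By (Mix),
$$\mathbb E(Z_t\mid\mathcal F_{t-h})\le\kappa^{-1}(1-\kappa+1/M)^M\le e^2\kappa^{-1}(1-\kappa)^M.\tag{4}$$

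Next let $t-h\le r<t$. There are at least two actions, so $b\le1-\mu$. For $z,z'\in[0,1-\mu]$ we have $(1-z)(1-z')\le1-z-\mu z'$. Apply this to each subject's two factors in $Z_tZ_r$, and then use (Mix) and $\kappa+\mu\kappa\le3/4$. This gives
$$\mathbb E(Z_tZ_r\mid\mathcal F_{t-2h})\le\kappa^{-2}(1-\kappa-\mu\kappa+2/M)^M\le e^8\kappa^{-2}(1-\kappa-\mu\kappa)^M.\tag{5}$$

Let $Q=\prod_{r=t-h}^{t-1}q_r^2\ge\mu^{2h}$. Then
$$\frac1Q=1+\frac{1-Q}Q\le1+2\mu^{-2h}\sum_{r=t-h}^{t-1}Z_r.$$
Since $W_{t-1}^2\le W_{t-h-1}^2/Q$ and $W_{t-h-1}^2\le\mu^{-2h}W_{t-2h-1}^2$, it follows that
$$W_{t-1}^2\le W_{t-h-1}^2+2\mu^{-4h}\,W_{t-2h-1}^2\sum_{r=t-h}^{t-1}Z_r.$$
The weight $W_{r-1}$ is $\mathcal F_r$-measurable, and $v_r$ is nondecreasing. Substituting into (3) and using (4) and (5),
$$v_t-v_{t-1}\le\Big\{\frac{e^2}{\mu\kappa}(1-\kappa)^M+\frac{2e^8h}{\mu^{4h+1}\kappa^2}(1-\kappa-\mu\kappa)^M\Big\}v_{t-1}.$$
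Because $h\mu^{-4h}$ grows polynomially in $M$, the term in braces is at most $C(1-\kappa)^M$. Hence $\mathbb EY_t^2\le v_t\le\exp\{\overline\delta_M(t+1)\}$.

**Linear features: robustness.** For any vector $u$, the Cauchy–Schwarz inequality and Assumption 1 give
$$(u^\top\bar\phi_t)^2\le\mu^{-1}\|w_{t-1}\|_2^2\;u^\top G_tu.$$
Thus $\bar\phi_t$ lies in the range of $G_t$, and $\bar\phi_t^\top G_t^+\bar\phi_t\le\mu^{-1}\|w_{t-1}\|_2^2$.

The realized Gram matrix $\sum_m\phi_t^{(m)}\phi_t^{(m)\top}$ has conditional mean $G_t$ given $\mathcal F_t$, and it is at most $\mu^{-1}G_t$. Therefore
$$\mathbb E\Big(\sum_mw_t^{(m)}\phi_t^{(m)}\,\Big|\,\mathcal F_t\Big)=\bar\phi_t,\qquad \mathbb E(\|w_t\|_2^2\mid\mathcal F_t)=\bar\phi_t^\top G_t^+\bar\phi_t,\qquad \|w_t\|_2^2\le\mu^{-2}\|w_{t-1}\|_2^2.\tag{6}$$
By Assumption 4, $\mathbb E(\bar\phi_{t+1}\mid\mathcal F_t)=B_t\bar\phi_t$ and $\mathbb E(Y_t\mid\mathcal F_t)=\theta_t^\top\bar\phi_t$. The sequence $\mathbb E^\pi\phi_t$ satisfies the same recursion as $\mathbb E\bar\phi_t$, with the same initial value. Hence $\mathbb EY_t=\mathbb E^\pi R_t$.

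**Linear features: variance.** Put $w_r=w_{-1}$ for $r<-1$. Now let $v_r=\mathbb E\|w_r\|_2^2$ and $V_t=1+\sum_{r=-1}^tv_r$.

Fix $t$, and equip the range of $\Sigma_t$ with the norm $|u|^2=u^\top\Sigma_t^+u$. By Assumptions 1 and 2, almost surely every $\phi(a,S_t)$ lies in this range and has squared norm at most $1/\kappa$. The range has dimension $\mathbb E|\phi_t|^2\le1/\kappa$.

For $0\le r\le t$, define
$$g_r(s)=B_{t-1}\cdots B_r\,\phi(\pi(s),s)=\mathbb E^\pi(\phi_t\mid S_r=s).$$
Following $b$ until time $r$ and then $\pi$ until time $t$ produces a law that is absolutely continuous with respect to the behavior law. Jensen's inequality therefore gives $|g_r(S_r)|^2\le1/\kappa$ almost surely.

Let $X_{-1}=\mathbb Eg_0(S_0)$, and for $0\le r\le t$ let
$$X_r=\sum_mw_{r-1}^{(m)}g_r(S_r^{(m)})=B_{t-1}\cdots B_r\bar\phi_r.$$
This is a martingale that ends at $\bar\phi_t$. Given $\mathcal F_{r-1}$, the $M$ summands of $X_r$ are independent, so $\mathbb E|X_r-X_{r-1}|^2\le v_{r-1}/\kappa$. Summing the increments,
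$$\mathbb E|\bar\phi_t|^2\le V_{t-1}/\kappa.\tag{7}$$
The same argument applies to the scalar martingale $\theta_t^\top X_{-1},\dots,\theta_t^\top X_t,Y_t$. Here $\theta_t^\top g_r(S_r)$ and $R_t$ lie in $[0,1]$, so
$$\mathbb EY_t^2\le V_t.\tag{8}$$

It remains to compare $G_t$ with $\Sigma_t$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1 and Remark 5.3). If $\Gamma_m$ are independent $d'\times d'$ matrices with $0\preceq\Gamma_m\preceq\kappa^{-1}I$ and $\sum_m\mathbb E\Gamma_m\succeq\nu I$, then for $\eta\in(0,1)$,
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_m\Gamma_m\Big)\le(1-\eta)\nu\Big\}\le d'\exp(-\eta^2\nu\kappa/2).$$
Apply this, conditionally on $\mathcal F_{t-h}$, to the $M$ summands of $G_t$ standardized by $\Sigma_t$ on its range. Each has marginal mean $I$, so (Mix) allows $\nu=M-1/\kappa\ge M/2$. With $\eta=M^{-1/3}$, the event $\Omega=\{G_t\succeq(1-\eta)\nu\Sigma_t\}$ satisfies
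$$\mathbb P(\Omega^c\mid\mathcal F_{t-h})\le\kappa^{-1}\exp(-\kappa M^{1/3}/4).$$

On $\Omega$, we have $\bar\phi_t^\top G_t^+\bar\phi_t\le|\bar\phi_t|^2/\{(1-\eta)\nu\}$. On $\Omega^c$, we use
$$\bar\phi_t^\top G_t^+\bar\phi_t\le\mu^{-1}\|w_{t-1}\|_2^2\le\mu^{-2h-1}\|w_{t-h-1}\|_2^2,$$
whose right side is $\mathcal F_{t-h}$-measurable. By (6) and (7), $v_t\le\overline\delta_MV_{t-1}$ with
$$\overline\delta_M=\frac1{(1-M^{-1/3})(\kappa M-1)}+\frac{\exp(-\kappa M^{1/3}/4)}{\kappa\mu^{2h+1}}=\frac{1+o(1)}{\kappa M}.$$
Thus $V_t\le(1+\overline\delta_M)V_{t-1}$. Since $V_{-1}\le2$, (8) completes the proof. ∎

### A.3 Proof of Theorem 2

By Theorem 1, the mean of $(1-\gamma)\sum_{t<T}\gamma^tY_t$ lies in $[\mathcal V(\pi)-\gamma^T,\mathcal V(\pi)]$. By Minkowski's inequality, its standard deviation is at most
$$\sigma=\sqrt2\,(1-\gamma)\sum_{t<T}\gamma^te^{\overline\delta_M(t+1)/2}.$$
Each block has at least $n/(2K)$ clusters. By Chebyshev's inequality, a block average deviates from its mean by more than $2\sigma\sqrt{2K/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le\zeta/|\Pi|$. A union bound over $\Pi$ gives (1).

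The stated choice of $T$ gives $\gamma^T\le n^{-\alpha(\overline\delta_M)}$. The sum in (1) is geometric with ratio $\exp(\overline\delta_M/2-1/H)$. It is $O(1)$, $O(\log n)$ or $O(n^{1/2-\alpha(\overline\delta_M)})$ according as $H\overline\delta_M$ is less than, equal to or greater than $2$.

If $H\ge1$ and $H\overline\delta_M\le1$, then $1-\gamma$ times the sum is at most $\sqrt e\,(1-\gamma)/(1-\sqrt\gamma)\le2\sqrt e$. The last claim follows from $1+16\sqrt e<28$. ∎

### A.4 Proof of Theorem 3

**Step 1: a common testing argument.** In all three designs, $\mathcal A=\{0,1\}$ and $b\equiv1/2$. The state space includes an idle state $\circ$, decision states $d_0,d_1$ and terminal states $\star_0,\star_1$. We write $\oplus$ for addition modulo 2.

Each model has a decision time $L$ and a latent variable $U=(x,y)$, with $y\in\{0,1\}$.

- Before time $L$, rewards are zero and transitions depend on $U$ only through $x$. At time $L$, every subject is in $d_0$ or $d_1$.
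- At each $t\ge L$, the reward is $\mathbb I(A_t=y)$ and the next state is $\star_{A_t}$.
- A state that cannot occur at a given time has the same transitions as $\circ$.

In every construction, the law of the next state after action 0 does not depend on the current state. Assumption 3 therefore holds with $\tau=1$, and hence with every larger $\tau$.

The class is $\Pi=\{\pi_0,\pi_1\}$. Both policies play action 1 until they reach a decision state. There they play opposite actions, and afterwards both play $a$ in $\star_a$. The design does not depend on $L$.

Fix a function $\psi$ with values in $[-1,1]$ and a number $\epsilon\in(0,1]$. Under model $j\in\{0,1\}$, the variable $x$ has a law not depending on $j$, and
$$\mathbb E_j\{(-1)^y\mid x\}=(-1)^j\epsilon\,\psi(x).$$
Let $D$ collect all states and actions of one cluster, and define
$$\bar\psi=\mathbb E\{\psi(x)\mid D\},\qquad\omega=\mathbb E^{\pi_0}\{(-1)^{A_L}\psi(x)\}.$$

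**Lemma 1.** *If both models satisfy the assumptions and $n\epsilon^2\,\mathbb E\bar\psi^2\le1/9$, then $\mathfrak R_n\ge\epsilon\omega\gamma^L/2$.*

*Proof.* Under any policy, $y$ is independent of the states and actions given $x$. The value in model $j$ is therefore
$$\mathcal V_j(\pi)=\frac{\gamma^L}2+(-1)^j\,\frac\epsilon2\,(1-\gamma)\sum_{t\ge L}\gamma^t\,\mathbb E^\pi\{(-1)^{A_t}\psi(x)\}.$$
Thus $\mathcal V_0(\pi)+\mathcal V_1(\pi)=\gamma^L$ for every $\pi$, whereas $\mathcal V_j(\pi_j)=\gamma^L(1+\epsilon\omega)/2$. The regrets of any policy in the two models sum to at least $\epsilon\omega\gamma^L$. An algorithm whose regret is below half of this with probability $3/4$ in both models would force the two data laws to be at total variation distance at least $1/2$.

A cluster's data are a function of $(D,y)$. The law of $D$ is the same in both models, and $\mathbb E_j\{(-1)^y\mid D\}=(-1)^j\epsilon\bar\psi$. The Hellinger affinity of the two laws of $(D,y)$ is
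$$\mathbb E(1-\epsilon^2\bar\psi^2)^{1/2}\ge1-\epsilon^2\,\mathbb E\bar\psi^2.$$
For $n$ clusters, the squared total variation distance is thus at most $1-(1-\epsilon^2\mathbb E\bar\psi^2)^{2n}\le2/9<1/4$. So no such algorithm exists. ∎

We will construct models, for all $L$ in an arithmetic progression, in which $\omega$ is a positive constant and
$$\mathbb E\bar\psi^2\le C_0\exp(-\underline\delta_ML),\tag{9}$$
with $C_0$ free of $L$. This proves the stated rates. With $L$ fixed and $\epsilon=1/(3\sqrt n)$, Lemma 1 gives $\mathfrak R_n\ge cn^{-1/2}$. With $\epsilon=1$ and the smallest admissible $L\ge\log(9C_0n)/\underline\delta_M$, it gives $\mathfrak R_n\ge cn^{-1/(H\underline\delta_M)}$.

**Step 2: the finite Markov setting.** Add two states $0$ and $1$, which we call bits. Let $x=(x_1,\dots,x_\ell)$ be independent fair bits, and put $\psi(x)=(-1)^{x_1+\dots+x_\ell}$ and $L=k\ell+1$. Since $2^{-k}\le p\le1/4$, we have $k\ge2$, and there is a $\varrho\in[0,2p]$ with
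$$\varrho+2^{1-k}(1-\varrho)=2p.$$

Every subject starts in $\circ$ and moves to the bit $1-A_0$. Times $1,\dots,k\ell$ are divided into $\ell$ cycles of $k$ periods.

- In the first $k-1$ periods of a cycle, action 1 leaves the state unchanged. Action 0 leads to a fresh fair bit with probability $\varrho$, and to $\circ$ otherwise.
- In the last period of cycle $i$, a subject who holds a bit $s$ and takes action 1 *passes gate $i$* and moves to $s\oplus x_i$. Every other subject moves to a fresh fair bit.

After the last gate, the new bit $s$ is relabeled $d_s$. Policy $\pi_j$ plays $s\oplus j$ in $d_s$. A subject following $\pi_0$ passes every gate and plays $A_L=x_1\oplus\dots\oplus x_\ell$, so $\omega=1$.

*Coverage.* Under $b$, a subject holds a bit in period $r$ of a cycle with probability $p_r$, where $p_1=1$ and $p_{r+1}=(p_r+\varrho)/2$. Hence
$$p_r=\varrho+2^{1-r}(1-\varrho)\ge p_k=2p.$$
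Given $x$, the two bits are always equally likely. Each bit-action pair therefore has probability at least $p/2=\kappa$. For $r\ge2$, state $\circ$ has probability at least $(1-\varrho)/2\ge1/4$, so its pairs have probability at least $1/8\ge\kappa$. At time $0$ and at times $t\ge L$, every possible pair has probability at least $1/4$. Assumption 2 holds.

*Information.* Write $D$ as a function of $x$ and of the actions and coin flips, which are independent of $x$. The actions and coin flips alone determine who passes each gate, and this can also be read from $D$. If nobody passes gate $i$, then flipping $x_i$ leaves $D$ unchanged and reverses the sign of $\psi$. Thus $\bar\psi=0$ unless every gate is passed by someone.

Every subject holds a bit at the start of every cycle. Passages are therefore independent across subjects and cycles, each with probability $p_k/2=p$. It follows that
$$\mathbb E\bar\psi^2\le\{1-(1-p)^M\}^\ell\le\exp\{-(L-1)(1-p)^M/k\}.$$
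This gives (9), and Lemma 1 with $\epsilon=1$ gives (2). Conversely, a cluster in which every gate is passed reveals $x$ and $y$, and hence reveals $j$ when $\epsilon=1$. This is the fact used in Section 6.

**Step 3: the finite setting.** Now $p=\kappa$. Modify Step 2 in one respect: in the first $k-1$ periods of each cycle, every move that would end in a bit ends in bit $0$. A subject who passes gate $i$ then lands on $x_i$, and this value is erased at the next step.

Policy $\pi_j$ remembers the parity $c'$ of its number of visits to state $1$, and plays $s\oplus c'\oplus j$ in $d_s$. Under $\pi_0$ we again have $A_L=x_1\oplus\dots\oplus x_\ell$, so $\omega=1$.

In periods $r\ge2$, the only possible bit is $0$, and its pairs have probability $p_r/2\ge p=\kappa$. In the first period of a cycle and at time $L$, each possible pair has probability at least $(1-p)/4\ge\kappa$. The remaining coverage bounds and the information bound are unchanged. This proves part 1.

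*The two consequences stated in Section 5.3.* Suppose the reward is paid at time $L$ only. This multiplies the bound in Lemma 1 by $1-\gamma$. We may then take $U_{ik}=x_i$, $U_L=y$ and all other $U_t$ constant, so that the kernel at time $t$ involves only $U_t$. Deleting any one $x_i$ leaves independent bits, so this process is $k$-dependent.

Next, take Step 2 with $\ell=\epsilon=1$. Tuples before time $L$ do not involve $y$. In both models, $y$ is a fair bit independent of the states and actions from time $L$ onward. Every one-step cluster tuple therefore has the same law in the two models. Yet every policy has regret at least $\gamma^{k+1}/2$ in one of them.

**Step 4: the linear setting.** In place of the bits, add *active* states $(r,\beta)$, with age $r\in\{1,2,\dots\}$ and angle $\beta\in\mathbb R/2\pi\mathbb Z$. Identify $\mathbb C$ with $\mathbb R^2$. Put $z(r,\beta)=e^{-1/(2r)}e^{\mathrm i\beta}$, and $z=0$ at all other states. The features are
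$$\phi(a,s)=\big(1-a,\ a,\ a\,z(s)\big)\in\mathbb R^4.$$
Let $\varrho=26\kappa$ and $L\ge2$. Let $x_0,\dots,x_{L-2}$ be independent uniform angles, and put $\psi(x)=\cos(\sum_tx_t)$. Every subject starts at $(1,0)$.

- At $t\le L-2$, action 1 keeps $\circ$ in place and sends $(r,\beta)$ to $(r+1,\beta+x_t+\xi)$. Here $\xi\sim N(0,1/\{r(r+1)\})$ is drawn afresh for each subject and time.
- At $t\le L-2$, action 0 leads to age $1$ and a fresh uniform angle with probability $\varrho$, and to $\circ$ otherwise.
- At $t=L-1$, the next state is $d_0$ with probability $\{1+A_t\operatorname{Re}z(S_t)\}/2$, and $d_1$ otherwise.

Policy $\pi_j$ plays $s\oplus j$ in $d_s$.

*Linearity.* Since $1/(r+1)+1/\{r(r+1)\}=1/r$, for $t\le L-2$ we have
$$\mathbb E\{z(S_{t+1})\mid A_t,S_t,U\}=e^{\mathrm ix_t}A_t\,z(S_t).\tag{10}$$
Constants lie in the span of the features, so Assumption 4 holds at these times. At $t=L-1$, the mean of the next feature vector is affine in $A_t\operatorname{Re}z(S_t)$. At $t\ge L$, it and the reward depend on $A_t$ alone. Assumption 4 therefore holds at all times.

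Equation (10) also gives $\mathbb E^{\pi_0}\{(-1)^{A_L}\mid x\}=e^{-1/2}\psi(x)$, so $\omega=e^{-1/2}/2$.

*Coverage.* For $1\le t\le L-1$, keeping only the contribution of the event $A_{t-1}=0$ gives
$$\Sigma_t\succeq\tfrac14\operatorname{diag}\{1,\,1,\,\varrho/(2e),\,\varrho/(2e)\}.$$
Hence $\phi^\top\Sigma_t^{-1}\phi\le4+8e/\varrho\le26/\varrho=1/\kappa$. At all other times, $\phi_t$ takes two values, each with probability $1/2$. Assumption 2 holds.

*Information.* Let $\mathcal G_0$ be generated by all actions, the coins and fresh angles drawn after action 0, and the uniform variables that drive the transitions at time $L-1$. It determines who is active and at what age. For $t\le L-2$, let $I_t$ be the sum of $r(r+1)$ over the active subjects who take action 1 at time $t$.

If $I_t>0$, let $\bar\xi_t$ be the precision-weighted mean of these subjects' noises. Given $\mathcal G_0$, it has law $N(0,1/I_t)$ and is independent of the residuals $\xi-\bar\xi_t$. Because $x_t$ is uniform, the angle $x_t+\bar\xi_t$ is independent of both.

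Let $\mathcal G$ be generated by $\mathcal G_0$, all the residuals and all these angles. Then $D$ is $\mathcal G$-measurable. Given $\mathcal G$, the $x_t$ are independent, and $|\mathbb E(e^{\mathrm ix_t}\mid\mathcal G)|=e^{-1/(2I_t)}$, read as zero when $I_t=0$. By Jensen's inequality,
$$\mathbb E\bar\psi^2\le\mathbb E\prod_{t=0}^{L-2}e^{-1/I_t}.\tag{11}$$

Put $k_0=\lceil\log_2(4M)\rceil$ and $\bar I=16\varrho M=416\kappa M$, so that $\bar I\ge k_0$. For $k_0\le t\le L-2$, let $E_t$ be the event that both of the following hold:

- every subject took action 0 at least once during $[t-k_0,t-1]$;
- $I_t\le\bar I$.

This event depends only on the actions and coins at times $t-k_0,\dots,t$. The first condition fails with probability at most $M2^{-k_0}\le1/4$. The expectation of $I_t$ restricted to the first condition is at most
$$M\sum_{r\ge1}\varrho\,2^{-(r+1)}\,r(r+1)=4\varrho M.$$
Markov's inequality now gives $\mathbb P(E_t)\ge1/2$.

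Define $F_t=\exp\{-\sum_{r=k_0}^t\mathbb I(E_r)/\bar I\}$, with $F_t=1$ for $t<k_0$. The right side of (11) is at most $\mathbb EF_{L-2}$. Since $\bar I\ge k_0\ge1$,
$$F_{t-1}-F_t=F_{t-1}(1-e^{-1/\bar I})\,\mathbb I(E_t)\ge\frac{F_{t-k_0-1}\,\mathbb I(E_t)}{2e\bar I}.$$
The variable $F_{t-k_0-1}$ is independent of $E_t$ and is at least $F_{t-1}$. Taking expectations,
$$\mathbb EF_t\le\Big(1-\frac1{4e\bar I}\Big)\mathbb EF_{t-1}\le\exp\Big(-\frac1{5000\kappa M}\Big)\mathbb EF_{t-1}.$$
Iterating gives (9) with $C_0=\exp\{(k_0+1)\underline\delta_M\}$. This proves part 2. ∎
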